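# How Few Samples? Limits of Class-Specific Feature Selection on Product Manifolds with Smooth Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

ELVES ranks $d$ features by the square of a class-specific eigenfunction on a product manifold. It is designed for few samples, but its convergence theorem treats the feature geometry as exactly observed. We determine the cost of learning that geometry from $n$ samples. In our model, each sample is a smooth Gaussian field with unknown covariance, and the class-specific factor is a generic closed manifold of dimension $p\ge2$.

For every method, the worst-case expected fraction of the top $k$ features recovered is at most $Cn^{p/2}(k+\log d)/d$. For large $d$, the worst-case squared error of the differential vector is at least $c/n$. In the limit $d\to\infty$ with $k/d$ fixed, both orders are attained using one sample of the other class. The optimal sample threshold is then $n\asymp(d/k)^{2/p}$. In the same limit, followed by $n\to\infty$, the version of ELVES covered by its convergence theorem has threshold $n\asymp(d/k)^{4/p}$. This holds for every field whose Cameron–Martin space contains all smooth functions, when the other class is observed exactly.

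## 1 Introduction

When features far outnumber samples, one can treat the features as data points and the samples as their coordinates. ELVES [1] builds a graph on the features of each class and filters one graph by the other. It then ranks features by the squared entries of the resulting *differential vector*. Theorem 1 of [1] shows that this vector converges to a class-specific eigenfunction as $d\to\infty$, with no dependence on the sample size. We ask how far features can really substitute for samples.

The closest work falls into three groups.

(i) *Differential spectral methods.* The filter and the convergence bound in [1] also appear, for paired modalities, in DELVE by Yoffe, Moscovich and Jaffe [2]. DiSC [3] analyzes a related filter on feature graphs in a block model, and ManiFeSt [4] compares feature kernels directly.

(ii) *Random embeddings.* Krishnan, Taylor and Adler [5] show that the metric induced by $n$ Gaussian fields converges as $n\to\infty$. Whiteley, Gray and Rubin-Delanchy [6] use random fields on a latent space as a data model. We take our sampling model from these works.

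(iii) *Graph Laplacian theory.* Convergence rates [7, 8] and minimax bounds [9] are known in terms of the number of points, which here is $d$.

These results do not determine how many samples selection requires. We answer this for smooth Gaussian samples, under the generic geometric assumptions of Section 2. Our contributions are as follows.

1. **A limit for all methods.** For $k\ge\log d$, no method beats random selection by more than a factor $Cn^{p/2}$ in the worst case. For large $d$, the differential vector has worst-case squared error at least $c/n$. Both bounds hold without noise, even when the shared variable is revealed.
2. **A matching method.** As $d\to\infty$ with $k/d\to\kappa$, the optimal precision has order $\min\{1,\kappa n^{p/2}\}$ and the optimal squared error has order $1/n$. One sample of the other class suffices.
3. **A quadratic gap for ELVES.** In the same limit, followed by $n\to\infty$, the score analyzed in [1] has threshold $\kappa^{-4/p}$ instead of $\kappa^{-2/p}$. Here the other class is observed exactly and the field is *rich*, as defined below.

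For $p=2$, the two thresholds are $d/k$ and $(d/k)^2$.

## 2 Problem Setting and Preliminaries

### 2.1 Product manifolds and the target

Let $\mathcal M_a,\mathcal M_b,\mathcal M_s$ be smooth, closed, connected Riemannian manifolds of positive dimension. Set
$$\mathcal M_1=\mathcal M_a\times\mathcal M_s,\qquad \mathcal M=\mathcal M_2=\mathcal M_b\times\mathcal M_s .$$
Write $g=g_b\oplus g_s$ for the metric of $\mathcal M$ and $\nu=\nu_b\otimes\nu_s$ for its normalized volume. Let $p=\dim\mathcal M_b$ and $\bar m=\max_\ell\dim\mathcal M_\ell$.

Feature $i$ has latent variables $(a_i,b_i,\theta_i)$, all independent and uniform, and we put $z_i=(b_i,\theta_i)$. Let $f$ be the first nonconstant eigenfunction of $\mathcal M_b$, with eigenvalue $\mu$ and $\int f^2d\nu_b=1$. Throughout we assume:

* **(A1)** For some $\Lambda>\mu$, each of $\mathcal M_1,\mathcal M_2$ has only simple eigenvalues in $[0,\Lambda]$, and $\Lambda$ is not one of them.
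* **(A2)** The score $F=f^2$ attains its maximum $F_*$ at finitely many points, all nondegenerate.

Assumption (A1) is the simplicity assumption of [1]. It excludes $\mathcal M_b$ being a circle, so $p\ge2$. Both assumptions hold for generic metrics and scalings on factors of dimension at least two [10].

The limit of the differential vector in [1] is the unit vector $\phi\propto(f(b_i))_{i\le d}$. Accordingly, let $I_k$ index the $k$ largest values of $F(b_i)$. For a unit vector $\hat\delta$ and a $k$-element set $\hat I$, define
$$\operatorname{Loss}=\min_\pm\|\hat\delta\pm\phi\|^2,\qquad \operatorname{Prec}=|\hat I\cap I_k|/k .$$

Put $\Gamma=F_*-F$ and $V(r)=\nu(\Gamma\le r^2)$. By the Morse lemma, $V'(r)\asymp r^{p-1}$ for small $r$. Fix a sufficiently small $\kappa_0>0$, depending only on $\mathcal M_b$. For $\kappa\le\kappa_0$, define $r_\kappa$ and the top region $\Omega_\kappa$ by
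$$V(r_\kappa)=\kappa,\qquad \Omega_\kappa=\{\Gamma\le r_\kappa^2\},\qquad\text{so that } r_\kappa\asymp\kappa^{1/p}. \tag{1}$$

### 2.2 The samples

Fix an integer $R>\bar m/2+6$, so that the Sobolev space $H^R$ embeds in $C^6$. Let $\mathcal G(B)$ be the class of centered Gaussian fields $G$ on $\mathcal M$ such that
$$\mathbb E\,dG\otimes dG=g,\qquad \mathbb E\|G\|_{H^R}^2\le B,\qquad \mathbb E(G(z)-G(z'))^2\ge \operatorname{dist}(z,z')^2/B .$$
The first condition says that population distances between features induce exactly the product metric.

Class 2 has $n$ samples $X^{(2)}_{r,i}=G_r(z_i)$, where $G_1,\dots,G_n$ are copies of $G$. Class 1 is generated in the same way by a field $G^{(1)}$ on $\mathcal M_1$. All fields and latent variables are independent.

Call a field *rich* if its Cameron–Martin space contains $C^\infty$. We fix a rich $G^{(1)}$.

Every geometry carries rich fields satisfying the conditions above for some $B$. To see this, take a Gaussian field $G'$ with Cameron–Martin space $H^s$, for $s$ large. Scale it so that $g-\mathbb E\,dG'\otimes dG'$ is a $C^R$ metric. Nash's theorem [11] gives a $C^R$ isometric embedding $\iota$ of this metric. Then $G'+\langle\xi,\iota\rangle$ works, with $\xi$ an independent standard Gaussian vector.

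### 2.3 Graphs and the ELVES score

Feature $i$ of class 2 is the point $x_i=x(z_i)$, where $x=n^{-1/2}(G_1,\dots,G_n)$. For each class, let
$$K_{ij}=e^{-\|x_i-x_j\|^2/2t},\qquad Q=D^{-1/2}KD^{-1/2},\qquad L=I-Q,$$
where $D$ is the degree matrix. We assume
$$t=t_d\to0,\qquad d\,t^{\bar m/2+2}/\log d\to\infty. \tag{2}$$
This slightly strengthens the bandwidth condition of [1].

Let $(\lambda_j,u_j)_{j\ge0}$ be the eigenpairs of $L^{(2)}$ in increasing order, and set $\tau=t\Lambda/2$. Let $P^{(1)}$ project off the eigenvectors of $L^{(1)}$ with eigenvalue below $\tau$. Following Eq. 19 of [1], $\delta$ is the top unit eigenvector of
$$P^{(1)}Q^{(2)}_\tau P^{(1)},\qquad Q_\tau^{(2)}=\sum_{\lambda_j\le\tau}(1-\lambda_j)u_ju_j^T. \tag{3}$$
The *ELVES rule* selects the $k$ largest class-specific scores $\delta_i^2$.

## 3 Method

The maximizers of $F$ in $\mathcal M$ form ridges $\{b_*\}\times\mathcal M_s$. Around them, $\Omega_\kappa$ has width about $\kappa^{1/p}$, while $F$ varies across it by only about $\kappa^{2/p}$.

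Sampling moves a ridge sideways by about $n^{-1/2}$, and we show that no method can undo this. Sampling also changes the ridge's height by about $n^{-1/2}$, unevenly in $\theta$. The second effect destroys a global ranking much earlier, but it can be removed. To do so, we compare the score with its Lipschitz envelope, the classical construction of McShane [12].

**Algorithm 1: Screening and envelope ranking**

*Input:* $X^{(2)}$, one row $y$ of $X^{(1)}$, the size $k$, the bandwidth $t$, and a slope $\gamma\in(0,1]$.

1. Compute $T_j=\max_{l=1,2,3}\big|d^{-1}\sum_i(y_i-\bar y)\sin(l\sqrt d\,u_{j,i})\big|$.
2. Set $\hat\delta=u_j$ for the least $j\ge1$ with $T_j\le n^{-1/3}$. If there is none, use $u_1$.
3. Let $\hat S_i$ be the mean of $d\hat\delta_j^2$ over the features $j$ with $\|x_j-x_i\|\le\gamma^2$.
4. Compute $\hat\Gamma_i=\max_j\big(\hat S_j-\hat S_i-\gamma\|x_j-x_i\|\big)$.

*Output:* $\hat\delta$ and the $k$ features with smallest $\hat\Gamma_i$.

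## 4 Theoretical Foundation

Constants may depend on the manifolds, $\Lambda$, $B$, and the fixed rich fields. They never depend on $n,d,k,\kappa,\gamma$. Limits in $d$ keep $n,\kappa,\gamma$ fixed, with $k=\lceil\kappa d\rceil$. Proofs are in Appendix B.

**Theorem 1 (all methods).** *Suppose $\mathcal G(B)$ contains a rich field. Consider any randomized method that sees $X^{(2)}$, any number of class-1 samples, and all pairs $(a_i,\theta_i)$.*

*(a) For all $n\ge1$ and $1\le k\le d$,*
$$\inf_{G\in\mathcal G(2B)}\mathbb E\operatorname{Prec}\le C\,n^{p/2}\,\frac{k+\log d}{d}.$$

*(b) There is a constant $d_0$ such that, for all $n\ge1$ and $d\ge d_0$,*
$$\sup_{G\in\mathcal G(2B)}\mathbb E\operatorname{Loss}\ge c/n .$$

This does not contradict Theorem 1 of [1], which assumes exact geometry. It shows that any extension of that theorem to this model must contain a term of order $1/n$, however large $d$ is.

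**Theorem 2 (one reference sample).** *Assume (2). For every $G\in\mathcal G(B)$, $n\ge1$, $\kappa\le\kappa_0$ and $\gamma\in(0,1]$, Algorithm 1 satisfies*
$$\limsup_{d\to\infty}\mathbb E\operatorname{Loss}\le \frac Cn,\qquad \liminf_{d\to\infty}\mathbb E\operatorname{Prec}\ge1-\frac{C\gamma}{\kappa^{1/p}}-\frac{C}{n\gamma^2}.$$
*For $\gamma=(\kappa^{1/p}/n)^{1/3}$, the last bound becomes $1-C(n\kappa^{2/p})^{-1/3}$.*

**Corollary 3 (optimal precision).** *Suppose $\mathcal G(B)$ contains a rich field and class 1 has at least one sample. For all $n\ge1$ and $0<\kappa<1$,*
$$\sup_{\rm methods}\ \inf_{G\in\mathcal G(2B)}\ \liminf_{d\to\infty}\mathbb E\operatorname{Prec}\ \asymp\ \min\{1,\kappa n^{p/2}\}.$$

**Theorem 4 (ELVES).** *Assume (2) and fix a rich $G\in\mathcal G(B)$. Build the class-1 graph from an exact smooth isometric embedding of $\mathcal M_1$. Let $n\to\infty$ and $\kappa=\kappa_n\le\kappa_0$. Then the ELVES rule satisfies:*

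*(a) if $n\kappa^{4/p}\to0$, then $\limsup_{d\to\infty}\mathbb E\operatorname{Prec}\to0$;*

*(b) if $n\kappa^{4/p}\to\infty$, then $\liminf_{d\to\infty}\mathbb E\operatorname{Prec}\to1$.*

So for $\kappa^{-2/p}\ll n\ll\kappa^{-4/p}$, ELVES misses almost all of its target features, while Algorithm 1 finds almost all of them.

## 5 Conclusion

With smooth Gaussian samples of unknown covariance, additional features resolve the sampled geometry but cannot correct it. In the many-feature limit, selecting the top fraction $\kappa$ takes order $\kappa^{-2/p}$ samples from the class of interest and one from the other class. Ranking by the squared differential vector (3) takes the square of that number.

## A Limitations

Theorem 1 holds at finite $d$, and it relies on the covariance being unknown. The other results take $d\to\infty$ first and do not say how large $d$ must be.

Theorem 4 concerns a single extraction with the operator (3). It does not cover the iterated extraction or the tuning used in the experiments of [1]. Our target is the limiting class-specific ELVES ranking, and we make no claim about classification accuracy.

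## B Additional Theoretical Foundation

### B.1 Auxiliary lemmas

For a metric $g'$ on $\mathcal M$, put $\rho=d\nu/d\mathrm{vol}_{g'}$ and
$$\mathcal L_{g'}w=-\Delta_{g'}w-2\langle\nabla\log\rho,\nabla w\rangle_{g'} .$$
This operator is self-adjoint on $L^2(\rho\nu)$. Let $(\mu_j(g'),w_j)$ be its normalized eigenpairs in increasing order, and set $v_j(g')=\rho^{1/2}w_j$.

The $v_j(g')$ are orthonormal in $L^2(\nu)$. The functions $\psi_j=v_j(g)$ are the eigenfunctions of $\mathcal M$. Let $J$ be the number of them with eigenvalue below $\Lambda$, and let $j_*$ be the index with $\psi_{j_*}=f$. Define
$$g_n=\frac1n\sum_{r}dG_r\otimes dG_r,\qquad \eta_n=\Big\|\frac1n\sum_rG_r\otimes G_r-\mathbb E\,G\otimes G\Big\|_{H^R\otimes H^R}.$$

**Lemma 5 (sample geometry).**

*(a) For $g'$ in a $C^3$ neighborhood $\mathcal U$ of $g$, the operator $\mathcal L_{g'}$ has exactly $J$ eigenvalues in $[0,\Lambda]$, all simple and less than $\Lambda$. For $j<J$, the map $g'\mapsto(\mu_j,v_j)\in\mathbb R\times C^2$ is smooth.*

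*(b) Uniformly over $\mathcal G(B)$, we have $\mathbb E\eta_n^6\le Cn^{-3}$. There is $c_0>0$ such that on $\mathcal E_n=\{\eta_n\le c_0\}$, the map $x$ is an embedding with induced metric $g_n\in\mathcal U$, and*
$$\|g_n-g\|_{C^3}\le C\eta_n,\qquad \|x(z)-x(z')\|\asymp\operatorname{dist}(z,z').$$

*(c) For fixed $G$, $\sqrt n(g_n-g)$ converges in law in $C^3$ to a centered Gaussian tensor with the covariance of $dG\otimes dG$.*

**Lemma 6 (graph limit).** *Fix a $C^6$ embedding of $\mathcal M$ with induced metric $g'$, and assume (2). Then $2\lambda_j/t\to\mu_j(g')$ in probability. If $\mu_j(g')$ is simple, then, up to sign,*
$$\big\|u_j-d^{-1/2}(v_j(g')(z_i))_{i\le d}\big\|\to0\quad\text{in probability.}$$
*The same holds on $\mathcal M_1$.*

**Lemma 7 (tensors as sums of products).** *Every smooth symmetric 2-tensor $h$ is a finite sum $\sum_i d\alpha_i\cdot d\beta_i$ of symmetric products. The smooth functions $\beta_i$ do not depend on $h$, and the maps $h\mapsto\alpha_i$ are linear and continuous in $C^\infty$.*

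The next lemma drives the lower bound. Volume-preserving maps are a known source of non-identifiability in latent variable models [15]. Here the model fixes the metric, so we must also hide the change of metric in the covariance.

**Lemma 8 (hidden deformations).** *Let $G\in\mathcal G(B)$ be rich, and let $\varepsilon=c_1n^{-1/2}$ with $c_1$ small. There is a smooth family of $\nu_b$-preserving diffeomorphisms $\Phi_w$ of $\mathcal M_b$, independent of $n$, with $\Phi_0=\mathrm{id}$. There are also Gaussian fields $H_w$, with $H_0=G$, such that the following hold for $w\in[0,\varepsilon]^p$. Write $\varphi_w(b,\theta)=(\Phi_w(b),\theta)$.*

*(a) $G_w:=H_w\circ\varphi_w^{-1}$ belongs to $\mathcal G(2B)$.*

*(b) For all $z$ and $\kappa\le\kappa_0$, the set $\{w:\varphi_w(z)\in\Omega_\kappa\}$ has Lebesgue measure at most $\kappa$.*

*(c) $f\circ\Phi_{\varepsilon e_1}=f+\varepsilon\dot f+O(\varepsilon^2)$ uniformly, where $\dot f\not\equiv0$ and $\int f\dot f\,d\nu_b=0$.*

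*(d) Let $\mathsf L_w$ be the likelihood ratio of $n$ copies of $H_w$ against $n$ copies of $G$. The corresponding Kullback–Leibler divergence is at most $1/2$. There is one random variable $\mathsf L^*$ with $\mathbb E_0\mathsf L^*\le6$ and $\mathsf L_w\le\mathsf L^*$ almost surely for each $w$.*

### B.2 Proofs of auxiliary lemmas

**Proof of Lemma 5.** The operator $\mathcal L_{g'}:C^{2,1/2}\to C^{0,1/2}$ depends smoothly on $g'\in C^3$. The min–max principle gives continuity of its eigenvalues. Schauder estimates and the implicit function theorem give smoothness of simple eigenpairs. This proves (a).

The moment bound in (b) follows from the Marcinkiewicz–Zygmund inequality in Hilbert space and the Gaussian bound $\mathbb E\|G\|_{H^R}^{12}\le CB^6$. Evaluations of derivatives up to order six are bounded on $H^R$, so $\|g_n-g\|_{C^3}\le C\eta_n$. The functional $u\mapsto u(z)-u(z')$ has norm at most $C\operatorname{dist}(z,z')$. Hence
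$$\big|\|x(z)-x(z')\|^2-\mathbb E(G(z)-G(z'))^2\big|\le C\eta_n\operatorname{dist}(z,z')^2,$$
which proves (b).

Part (c) is the central limit theorem in the Hilbert space $H^{R-1}$, which is an algebra and embeds in $C^3$. ∎

**Proof of Lemma 6.** The argument is standard. We include it because the density is not uniform for $g'$. Its second step follows the covariance-operator approach of [8]. Let $m=\dim\mathcal M$.

*Step 1: the integral operator.* Put $q(z)=\int K(z,z')d\nu(z')$ and $\bar q=(2\pi t)^{-m/2}q$. Let $\mathbb E_z$ denote averaging over $z'$ with density $K(z,\cdot)/q(z)$, and set $\mathcal Aw(z)=\mathbb E_zw(z')$. Taylor expansion over the tangent plane, as in [13], gives uniformly in $z$
$$\bar q\to\rho,\qquad \mathbb E_z\|x(z')-x(z)\|^2\le Ct,\qquad \tfrac2t(I-\mathcal A)w\to\mathcal L_{g'}w\quad(w\in C^3). \tag{4}$$

The operator $\mathcal A$ is compact and self-adjoint on $L^2(\bar q\nu)$. Write its normalized eigenpairs as $(1-t\mu_{j,t}/2,\,w_{j,t})$. By min–max and (4), $\limsup\mu_{j,t}\le\mu_j$.

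The gradient of $\mathcal Aw$ at $z$ is the tangential part of $t^{-1}\operatorname{Cov}_z(x(z'),w(z'))$. Therefore
$$|\nabla\mathcal Aw(z)|^2\le Ct^{-1}\mathbb E_z(w(z')-w(z))^2 .$$
For $w=w_{j,t}$, the right side integrates against $\bar q\nu$ to $C\mu_{j,t}$. So $w_{j,t}$ is bounded in $H^1$, and hence precompact in $L^2$.

By (4) and self-adjointness, subsequential limits are orthonormal eigenfunctions of $\mathcal L_{g'}$, with eigenvalues $\lim\mu_{j,t}$. This forces $\mu_{j,t}\to\mu_j$. If $\mu_j$ is simple, it also forces $w_{j,t}\to\pm w_j$ in $L^2$.

*Step 2: sampling.* The Gaussian kernel is positive definite, so we can write
$$K(z,z')/\sqrt{q(z)q(z')}=\langle\Psi(z),\Psi(z')\rangle,\qquad \|\Psi\|^2\le H:=Ct^{-m/2}.$$
The operator $\Sigma=\mathbb E\,\Psi\otimes\Psi$ has the nonzero spectrum of $\mathcal A$, so $\|\Sigma\|=1$. Define $\mathcal Je=d^{-1/2}(\langle\Psi(z_i),e\rangle)_i$. Under these two bounds, Oliveira's dimension-free inequality [14, Lemma 1] states that
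$$\mathbb P(\|\mathcal J^*\mathcal J-\Sigma\|\ge s)\le(2d)^2e^{-ds^2/(16H+8Hs)}.$$
By (2), $\|\mathcal J^*\mathcal J-\Sigma\|=o_P(t)$.

Bernstein's inequality and a union bound give $\max_i|D_{ii}/(d\,q(z_i))-1|=o_P(t)$. Thus $\|Q-\mathcal J\mathcal J^*\|=o_P(t)$, and Weyl's inequality gives the eigenvalue claim.

Let $e$ be the $j$th unit eigenvector of $\Sigma$. Then $\|\mathcal Je\|\to1$ and $Q\mathcal Je=(1-t\mu_{j,t}/2)\mathcal Je+o_P(t)$. The spectral gap has order $t$, so $u_j=\pm\mathcal Je+o_P(1)$. Finally,
$$\langle\Psi,e\rangle=\pm(1-t\mu_{j,t}/2)^{1/2}\,\bar q^{1/2}w_{j,t}\to\pm v_j\quad\text{in }L^2(\nu).$$
Markov's inequality transfers this convergence to the sampled points. ∎

**Proof of Lemma 7.** Fix a smooth embedding $(\iota_1,\dots,\iota_N)$ of $\mathcal M$. Extending $h$ by zero in the normal directions gives $h=\sum c_{jl}\,d\iota_j\cdot d\iota_l$, with smooth $c_{jl}$ linear in $h$. Apply to each term the identity
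$$c\,du\cdot dv=\tfrac12\big[d(cu)\cdot dv+d(cv)\cdot du-dc\cdot d(uv)\big].\qquad∎$$

**Proof of Lemma 8.**

*Step 1: the diffeomorphisms.* Around the maximizers of $F$, choose disjoint charts in which $\nu_b$ is Lebesgue measure. Such a chart is obtained by replacing one coordinate with the integral of the density along it. In each chart, take a cutoff $\chi$ equal to $1$ near the maximizer. For each $j\le p$, pick $i\ne j$ and put
$$Z_j=\partial_i(\chi y_i)\,\partial_j-\partial_j(\chi y_i)\,\partial_i .$$
Summing over the charts gives divergence-free fields that equal $\partial_j$ near every maximizer. Let $\Phi_w$ be the time-one flow of $\sum_jw_jZ_j$.

For small $c_1$ and $\kappa_0$, the condition $\Gamma(\Phi_w(b))\le r_\kappa^2$ forces $b$ to lie in one of the charts, with $\Phi_w(b)=b+w$ there. This proves (b).

For (c), take $\dot f=Z_1f$. It is nonzero by (A2), and it is orthogonal to $f$ because $Z_1$ is divergence-free.

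*Step 2: the fields.* Let $\mathcal H$ be the Cameron–Martin space of $G$. By the closed graph theorem, the inclusion $C^\infty\to\mathcal H$ is continuous. Use Lemma 7 to write $\varphi_w^*g-g=\sum_id\alpha_i^w\cdot d\beta_i$, and set
$$A_w=\tfrac12\sum_i(\alpha_i^w\otimes\beta_i+\beta_i\otimes\alpha_i^w).$$
This is a symmetric finite-rank operator on $\mathcal H$. It is smooth in $w$ in Hilbert–Schmidt norm, and $A_0=0$.

Let $(\omega_j,h_j)$ be its eigenpairs, with $(h_j)$ an orthonormal basis of $\mathcal H$. Then $G=\sum\xi_jh_j$ with independent standard normal $\xi_j$. Define $H_w=\sum\sqrt{1+\omega_j}\,\xi_jh_j$. We obtain
$$\mathbb E\,dH_w\otimes dH_w=g+\sum_j\omega_j\,dh_j\otimes dh_j=\varphi_w^*g .$$
So $G_w$ induces exactly the metric $g$. The covariance of $H_w$ lies between $1-C\varepsilon$ and $1+C\varepsilon$ times that of $G$, and $\varphi_w\to\mathrm{id}$ in $C^\infty$ as $w\to0$. This proves (a).

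*Step 3: the likelihood.* For small $c_1$, the divergence satisfies
$$\frac n2\sum_j\big(\omega_j-\log(1+\omega_j)\big)\le Cn\varepsilon^2\le\frac12.$$

For a symmetric Hilbert–Schmidt operator $E$ with eigenvalues $\sigma_j$, put
$$Y(E)=\tfrac12\sum_{r\le n}\sum_j\sigma_j(\xi_{r,j}^2-1),$$
where $\xi_{r,j}$ are the coordinates of the $r$th field in an eigenbasis of $E$. The map $Y$ is linear and continuous into $L^2$. The chi-square moment generating function gives
$$\mathbb E_0e^{\pm Y(E)}\le e^{n\|E\|_{HS}^2}\qquad\text{when }\|E\|\le1/2. \tag{5}$$

Set $E_w=A_w(I+A_w)^{-1}$. Since $\omega/(1+\omega)\le\log(1+\omega)$, we have $\log\mathsf L_w\le Y(E_w)$. Apply the fundamental theorem of calculus in each coordinate of $w$, starting from $E_0=0$. This gives
$$Y(E_w)\le Y^*:=\sum_{\emptyset\ne\alpha\subseteq\{1,\dots,p\}}\int_{[0,\varepsilon]^\alpha}\big|Y(\partial^\alpha E_{(s,0)})\big|\,ds,$$
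where $(s,0)$ has zeros in the coordinates outside $\alpha$.

The variable $Y^*$ is an average of terms $|Y(E)|$ with $\|E\|_{HS}\le C\varepsilon$. By Jensen's inequality and (5), $\mathbb E_0e^{Y^*}\le2e^{Cn\varepsilon^2}\le6$ for small $c_1$. Take $\mathsf L^*=e^{Y^*}$. ∎

### B.3 Proof of Theorem 1

Under the field $G_w$, write $z_i=\varphi_w(z_i')$. The points $z_i'$ are independent and uniform, and they have the same $\theta_i$. The class-2 data consist of $n$ copies of $H_w$ evaluated at the $z_i'$. In these coordinates, only the law of those $n$ fields depends on $w$. The true score of feature $i$ is $F(\varphi_w(z_i'))$.

**(a)** Put $u=8(k+\log d)/d$. If $u>\kappa_0$, the claim is trivial for large $C$.

Otherwise, Chernoff's inequality shows that at least $k$ features lie in $\Omega_u$, except with probability $e^{-du/8}\le1/d$. When this happens, every feature of $I_k$ lies in $\Omega_u$. Averaging over $w$ and using Lemma 8(b,d),
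$$
\begin{aligned}
\varepsilon^{-p}\!\int\mathbb E_w\operatorname{Prec}\,dw
&\le\frac1d+\mathbb E_0\Big[\mathsf L^*\,\frac1k\sum_{i\in\hat I}\varepsilon^{-p}\!\int\mathbf 1\{\varphi_w(z_i')\in\Omega_u\}\,dw\Big]\\
&\le\frac1d+\frac{6u}{\varepsilon^p}.
\end{aligned}\tag{6}
$$
Since $\varepsilon=c_1n^{-1/2}$ and every $G_w$ lies in $\mathcal G(2B)$, this proves (a).

**(b)** Compare $w=0$ with $w=\varepsilon e_1$. For $d\ge d_0$, the law of large numbers gives an event of probability at least $1/2$, depending only on the $z_i'$, with the following property. In the empirical $L^2$ norm, $\dot f$ is at distance at least $\|\dot f\|_{L^2}/2$ from the line spanned by $f$.

On this event, Lemma 8(c) shows that the two target vectors are at distance at least $c\varepsilon$, up to sign. The two losses therefore sum to at least $c\varepsilon^2$.

Given the $z_i'$, the two data laws have total variation distance at most $1/2$, by Lemma 8(d) and Pinsker's inequality. Hence the two risks sum to at least $c\varepsilon^2/4$. ∎

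### B.4 Proof of Theorem 2

Condition on the fields, and suppose $\mathcal E_n$ holds. Its complement has probability at most $C/n$. Write $v_j=v_j(g_n)$. By Lemma 5, $\|v_j-\psi_j\|_{C^2}\le C\eta_n$ for $j\le j_*$.

*Step 1: screening.* By Lemma 6, $T_j$ converges in probability to
$$T_j^\infty=\max_l\big|\operatorname{Cov}\big(G^{(1)}(a,\theta),\sin(l\,v_j(b,\theta))\big)\big|,$$
where the covariance is over the latent variables. Let $T_j^0$ be the same quantity with $\psi_j$ in place of $v_j$. Then $|T_j^\infty-T_j^0|\le C\|G^{(1)}\|_\infty\eta_n$. By the sixth moment bound, this exceeds $n^{-1/3}/2$ with probability at most $C/n$.

Since $b$ is independent of $(a,\theta)$, we have $T^0_{j_*}=0$.

For $1\le j<j_*$, the function $\psi_j$ is nonconstant and depends only on $\theta$. Its range contains an interval, so $1,\sin\psi_j,\sin2\psi_j,\sin3\psi_j$ are linearly independent. As $G^{(1)}$ is rich, the three covariances form a nondegenerate Gaussian vector in $\mathbb R^3$. Therefore
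$$\mathbb P(T_j^0\le2n^{-1/3})\le C/n.$$

So outside a set of fields of probability $C/n$, the algorithm picks $j_*$ with probability tending to one. For such fields, the limiting loss is at most $C\eta_n^2$. The loss is always at most $2$, so the first claim follows.

*Step 2: the envelope.* Put $S=v_{j_*}^2$. By Lemma 5, $S-F$ is $C_2\eta_n$-Lipschitz for the distance $\|x(z)-x(z')\|$. Suppose also that $C_2\eta_n\le\gamma$, which fails with probability at most $C/(n\gamma^2)$. Define
$$\Gamma_\gamma(z)=\max_{z'}\big(S(z')-S(z)-\gamma\|x(z')-x(z)\|\big).$$

The Lipschitz bound gives $0\le\Gamma_\gamma\le\Gamma$. For a lower bound at $z=(b,\theta)$, take $z'=(b_*,\theta)$ with $b_*$ a nearest maximizer. By (A2), $\|x(z')-x(z)\|\le C\sqrt{\Gamma(z)}$. Thus
$$\Gamma-C\gamma\sqrt\Gamma\le\Gamma_\gamma\le\Gamma,\qquad\text{and so}\qquad\big|\sqrt{\Gamma_\gamma}-\sqrt\Gamma\big|\le C\gamma. \tag{7}$$

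*Step 3: ranking.* By Lemma 6, $d^{-1}\sum_i|d\hat\delta_i^2-S(z_i)|\to0$ in probability. With probability tending to one, every ball in step 3 of the algorithm contains a fixed positive fraction of the features. Hence $\max_i|\hat S_i-S(z_i)|\le C\gamma^2+o_P(1)$.

The $z_i$ become dense, so also $\max_i|\hat\Gamma_i-\Gamma_\gamma(z_i)|\le C\gamma^2+o_P(1)$. Combining this with (7), with probability tending to one,
$$\max_i\big|\hat\Gamma_i^{1/2}-\Gamma(z_i)^{1/2}\big|\le C_1\gamma .$$

The $k$th smallest value of $\Gamma(z_i)^{1/2}$ tends to $r_\kappa$. Consequently, with probability tending to one,
$$\hat I\supseteq\{i:\Gamma(z_i)^{1/2}\le r_\kappa-3C_1\gamma\}. \tag{8}$$
By (1) and $V'(r)\le Cr^{p-1}$, the limiting precision is at least
$$V\big((r_\kappa-3C_1\gamma)_+\big)/\kappa\ge1-C\gamma\kappa^{-1/p}.$$
The excluded fields have total probability at most $C/(n\gamma^2)$. Fatou's lemma completes the proof. ∎

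### B.5 Proof of Corollary 3

The family $G_w$ does not depend on $d$. The upper bound therefore follows from (6) and Fatou's lemma.

For the lower bound, apply Section B.4 to $\mathcal G(2B)$. Choose $A'$ and $n_0$ so that, for $n\ge n_0$, the slope $\gamma=A'n^{-1/2}$ is at most one and the excluded fields have probability at most $1/2$. Put $\kappa'=A\max\{\kappa,n^{-p/2}\}$. By (1), for a large constant $A$ we have $r_{\kappa'}>r_\kappa+3C_1\gamma$ whenever $\kappa'\le\kappa_0$.

Suppose $n\ge n_0$ and $\kappa'\le\kappa_0$. Run Algorithm 1 with size $\lceil\kappa'd\rceil$. By (8), its output contains $I_k$ with limiting probability at least $1/2$. A uniformly random $k$-subset of that output has limiting expected precision at least
$$\frac{\kappa}{2\kappa'}=\frac{\min\{1,\kappa n^{p/2}\}}{2A}.$$

If $n<n_0$ or $\kappa'>\kappa_0$, select uniformly at random. The precision is $\kappa$, which has the required order in both cases. ∎

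### B.6 Proof of Theorem 4

*Step 1: the limit of the differential vector.* Let $f_l^{(s)}$, for $l<J_s$, be the eigenfunctions of $\mathcal M_s$ with eigenvalue below $\Lambda$. Define the $J_s\times J$ matrix
$$W(g')_{lj}=\int f_l^{(s)}v_j(g')\,d\nu .$$
Let $c(g')$ minimize $\sum_j\mu_j(g')c_j^2$ over unit vectors in $\ker W(g')$, and put $v(g')=\sum_jc_j(g')v_j(g')$.

At $g'=g$, the matrix has full row rank. The minimum is then a simple eigenvalue of the restricted form, and $v(g)=f$. After shrinking $\mathcal U$ and $c_0$, full rank and simplicity persist, and $v:\mathcal U\to C^2$ is smooth by Lemma 5.

Condition on fields in $\mathcal E_n$. We claim that, up to sign,
$$\big\|\delta-d^{-1/2}(v(g_n)(z_i))_i\big\|\to0\quad\text{in probability.} \tag{9}$$

We use [2, Theorem 2], which is based on [7]. It concerns uniform samples from a smooth closed $m_1$-dimensional submanifold with simple low eigenvalues. Under (2), each corresponding unit eigenvector of $L$ is within
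$$O_P\big(t+t^{-m_1/4-1/2}\sqrt{\log d/d}\big)=o_P(\sqrt t)$$
of $\alpha d^{-1/2}$ times the sampled eigenfunction, where $|\alpha|\to1$.

Consider an eigenfunction of $\mathcal M_1$ whose $a$-factor is nonconstant. Given all the $z_i$, its sampled values are independent, bounded and centered. The corresponding graph eigenvector therefore has inner product $O_P(d^{-1/2})+o_P(\sqrt t)=o_P(\sqrt t)$ with each $u_j$.

Let $U=[u_0,\dots,u_{J-1}]$ and $N=\operatorname{diag}(1-\lambda_j)$. By Lemma 6, with probability tending to one, the threshold $\tau$ selects exactly the modes below $\Lambda$ in each graph. Then $\delta\propto P^{(1)}UN^{1/2}\hat c$, where $\hat c$ is the bottom unit eigenvector of
$$\frac2t\big(I-N^{1/2}U^TP^{(1)}UN^{1/2}\big)=\operatorname{diag}(\mu_j(g_n))+\frac2t\hat W^T\hat W+o_P(1).$$
Here $\hat W$ holds the inner products of the shared class-1 eigenvectors with the columns of $UN^{1/2}$. With suitable signs, $\hat W\to W(g_n)$ in probability.

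By full row rank, $\ker\hat W\to\ker W(g_n)$. Testing on $\ker\hat W$ bounds the bottom eigenvalue by the constrained minimum plus $o_P(1)$. Hence $\hat W\hat c\to0$, and every limit point of $\hat c$ attains that minimum. So $\hat c\to\pm c(g_n)$ and $P^{(1)}UN^{1/2}\hat c=U\hat c+o_P(1)$. Lemma 6 now gives (9).

Set $S_n=v(g_n)^2$ on $\mathcal E_n$, and $S_n=F$ otherwise. On $\mathcal E_n$, (9) implies the following: for any fixed tolerance, $d\delta_i^2$ is within that tolerance of $S_n(z_i)$ for all but $o_P(d)$ features.

*Step 2: proof of (b).* We have $\|S_n-F\|_\infty\le C\eta_n$. So, after increasing $C$, all but $o_P(d)$ of the features with $\Gamma<r_\kappa^2-C\eta_n$ are selected. By (1), the limiting fraction of $I_k$ missed is at most $C\eta_n\kappa^{-2/p}$. Its expectation is $O(n^{-1/2}\kappa^{-2/p})$, and $\mathbb P(\mathcal E_n^c)\le C/n$. This proves (b).

*Step 3: the sampled ridge is not flat.* Let $\ell$ be the derivative at $g$ of $g'\mapsto v(g')^2$. By Lemma 5(c),
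$$\zeta_n:=\sqrt n\,(S_n-F)\ \Longrightarrow\ \zeta\quad\text{in }C(\mathcal M),$$
where $\zeta$ is centered Gaussian with the covariance of $\ell(dG\otimes dG)$.

Fix a maximizer $b_*$ and points $\theta\ne\theta'$. Put $\ell_0(h)=\ell(h)(b_*,\theta)-\ell(h)(b_*,\theta')$. We show that $\ell_0(dG\otimes dG)$ has positive variance.

Suppose it does not. A rich field has full support in $H^R$, so $\ell_0(du\otimes du)$ takes the same value for every smooth $u$. Taking $u=0$ shows that this value is zero. By polarization and Lemma 7, $\ell_0$ then vanishes on all smooth symmetric tensors.

Now take $h=\chi(\theta)g_s$ with $\chi(\theta)\ne\chi(\theta')$. The metric $g+sh$ is a product, and $\rho\propto(1+s\chi)^{-m_s/2}$, where $m_s=\dim\mathcal M_s$. The functions $v_j$ factorize. Those with a nonconstant $b$-factor are orthogonal to every function of $\theta$, so by a dimension count they span the constraint space. Therefore $v(g+sh)^2=F\rho/\int\rho\,d\nu$, and
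$$\ell_0(h)=-\tfrac{m_s}{2}F_*\big(\chi(\theta)-\chi(\theta')\big)\ne0 .$$
This is a contradiction.

Thus $\mathbb P(\zeta(b_*,\theta)=\zeta(b_*,\theta'))=0$ whenever $\theta\ne\theta'$. By Fubini's theorem, almost surely
$$\text{every level set of each }\zeta(b_*,\cdot)\text{ is }\nu_s\text{-null.} \tag{10}$$

*Step 4: proof of (a).* Suppose $\mathcal E_n$ holds and $\nu(S_n>s)>\kappa$. By Step 1, all but $o_P(d)$ selected features lie in $\{S_n\ge s\}$. Also, all but $o_P(d)$ features of $I_k$ lie in $\Omega_\kappa$. Hence
$$\limsup_{d\to\infty}\mathbb E\operatorname{Prec}\le\mathbb P(\mathcal E_n^c)+\mathbb E\pi_n,\qquad \pi_n=\inf_{s:\,\nu(S_n>s)>\kappa}\frac{\nu(\{S_n\ge s\}\cap\Omega_\kappa)}{\kappa}\le1 .$$
It remains to show that $\mathbb E\pi_n\to0$. By Skorokhod representation, we may assume that $\zeta_n\to\zeta$ uniformly, almost surely.

Let $\zeta_*$ be the maximum of $\zeta$ over all ridges, and fix $\beta>0$. On a fixed neighborhood of a ridge point attaining $\zeta_*$, we have $\zeta_n>\zeta_*-\beta/2$ for large $n$. The part of this neighborhood where $\Gamma\le\beta/(2\sqrt n)$ has measure at least $c'n^{-p/4}$, for a random $c'>0$. On that part,
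$$S_n>s_n:=F_*+(\zeta_*-\beta)/\sqrt n .$$
Since $\kappa=o(n^{-p/4})$, the level $s_n$ is eventually admissible in the definition of $\pi_n$.

Because $F\le F_*$, the inequality $S_n\ge s_n$ implies $\zeta_n\ge\zeta_*-\beta$. The region $\Omega_\kappa$ shrinks to the ridges. So for large $n$, every point of $\{S_n\ge s_n\}\cap\Omega_\kappa$ has its $\theta$-coordinate in
$$\Theta_\beta=\{\theta:\max_{b_*}\zeta(b_*,\theta)\ge\zeta_*-2\beta\}.$$

Membership in $\Omega_\kappa$ depends only on $b$, so $\limsup_n\pi_n\le\nu_s(\Theta_\beta)$. By (10), $\nu_s(\Theta_\beta)\to0$ as $\beta\downarrow0$. Thus $\pi_n\to0$ almost surely, and dominated convergence proves (a). ∎
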